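# Query Lower Bounds for Derivative-Free Convex Optimization: Tight at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many exact function values does a deterministic algorithm need to minimize an $L$-smooth convex function of $d$ variables? Suppose a minimizer has norm at most $R$, the target accuracy is $\epsilon$, and $K=\sqrt{LR^2/\epsilon}$. Matching bounds were known for $K=O((d/\log d)^{1/3})$ and bounded queries, and removing these two restrictions was left open. We remove both and show that the answer is $\Theta(d^2\log(1+K/d))$. We also give tight bounds for smooth strongly convex functions, and a lower bound of $\Omega(d^2\log(1/\epsilon))$ for Lipschitz convex functions at high accuracy. The lower bounds hold even if every query also returns a directional derivative.

## 1 Introduction

We study the convex optimization problem
$$\min_{w\in\mathbb R^d} f(w),$$
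where an algorithm can learn about $f$ only by evaluating it. This is the situation when a model is tuned through a simulator or trained with forward passes alone.

The usual approach estimates a gradient from $d+1$ values and runs a first-order method. It is not clear that this is optimal. An exact value is a real number that can depend on all of $f$, and an algorithm may move after every evaluation and reuse everything it has seen.

Wu et al. [2] recently proved a lower bound of $\Omega(d\min\{K,(d/\log d)^{1/3}\})$ for deterministic algorithms whose queries stay in a ball, and an upper bound of $O(dK)$. Their lower bound stops growing at about $d^{4/3}$ queries. They list closing the high-accuracy gap and removing the bounded-query assumption as open problems. We settle both.

Our starting point is the argument of Chen, Luo and Zhang [1] for data partitioned on features. They take a chain-shaped function and show that a whole round of partial-derivative computations advances along the chain by only a constant number of links. We treat $d/10$ adaptive evaluations as one round and build a chain with the same property, without their span assumption. Their quadratic function cannot serve at high accuracy, because $O(d^2)$ values determine a quadratic. Our contributions are the following.

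- For smooth and $\lambda$-strongly convex functions with condition number $\kappa\le d^2$, we prove a tight bound of $\Theta(d\sqrt\kappa\log(\lambda R^2/\epsilon))$. It holds for arbitrarily small $\epsilon$ in a fixed dimension. We also determine the complexity for $\kappa>d^2$.
- For smooth convex functions, we prove a tight bound of $\Theta(d^2\log(1+K/d))$.
- For $G$-Lipschitz convex functions, we prove a lower bound of $\Omega(d^2\log(1+G^2R^2/(d\epsilon^2)))$.

**Related Work.** The closest work is [2], together with its companion [3] on strongly convex functions, which also assumes bounded queries. They group queries into batches and choose each direction of a smoothed max chain after its batch. The direction is orthogonal to that batch and nearly orthogonal to earlier queries. We use this device too. A related deferred choice appears in lower bounds for finite sums [4].

For Lipschitz functions, Kerger [5] proved a lower bound of $\Omega(d^2/\log d)$ at accuracy $\Theta(d^{-1/2})$, and Protasov [6] gave an upper bound of $O(d^2\log d\log(1/\epsilon))$. Max chains and nested resisting oracles go back to Nemirovski and Yudin [7]. First-order complexity across all dimensions is studied in [8].

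We also borrow wall functions from parallel optimization [9], local smoothing of a maximum [10], smooth convex interpolation [11], the log-determinant potential of linear bandits [12], the freezing of constraints in a random walk [13], and Lipschitz partitions of unity [14].

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\bar w=(w,1)\in\mathbb R^{d+1}$. For a probability vector $\alpha$ and vectors $g_i$, let
$$\operatorname{Var}_\alpha(g)=\sum_i\alpha_i\|g_i\|^2-\Big\|\sum_i\alpha_ig_i\Big\|^2=\frac12\sum_{i,j}\alpha_i\alpha_j\|g_i-g_j\|^2 .$$
We use the following standard facts.

1. **Smoothness and strong convexity.** A function is $L$-smooth if its gradient is $L$-Lipschitz. A function with locally Lipschitz gradient is $\lambda$-strongly convex and $L$-smooth if and only if its second derivative along every unit-speed line lies in $[\lambda,L]$ almost everywhere.

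2. **Moreau envelopes.** If $g$ is convex and $G$-Lipschitz, then $w\mapsto\min_y\{g(y)+\frac\tau2\|w-y\|^2\}$ is convex, $G$-Lipschitz and $\tau$-smooth.

3. **Random directions.** Suppose that each $v_r$, given the past, is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a vector $z$ fixed beforehand, $\langle z,v_r\rangle$ has conditional mean zero and conditional variance at most $2\|z\|^2/d$. For fixed coefficients $\beta=(\beta_r)$, the sub-Gaussian martingale bound gives
$$\Pr\Big[\Big|\sum_r\beta_r\langle z,v_r\rangle\Big|>\delta\|z\|\|\beta\|\Big]\le2e^{-\delta^2d/4}.\tag{1}$$
This also holds for stopped sums.

4. **Gaussian measures.** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [15]. A halfspace whose boundary contains the mean of a log-concave density has probability at most $1-1/e$ [16].

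5. **Accelerated gradient descent** [17]. Let $f$ be convex and $L$-smooth, and start within distance $R$ of a minimizer $w^*$. After $N$ steps the method has error $O(LR^2/N^2)$ and is still within distance $R$ of $w^*$.

## 3 Definitions and Framework

**Definition 1 (deterministic query algorithms).** A *query* is a pair $(w,p)\in\mathbb R^d\times\mathbb R^d$. Its answer is $f(w)$ together with $\langle\nabla f(w),p\rangle$. An algorithm chooses each query, and its output $\hat w$, as an arbitrary function of the previous answers. It *uses values only* if $p=0$ in every query. The *query complexity* of a function class is the least number of queries with which some algorithm guarantees $f(\hat w)-\min f\le\epsilon$ on the whole class.

We consider differentiable convex functions on $\mathbb R^d$ that have a minimizer $w^*$ with $\|w^*\|\le R$. The class $\mathcal S^{\lambda,L}$ consists of those that are $L$-smooth and $\lambda$-strongly convex, where $\lambda=0$ is allowed. The class $\mathcal L^G$ consists of those that are $G$-Lipschitz on the ball $\|w\|\le R$. We put
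$$\kappa=L/\lambda,\qquad K=\sqrt{LR^2/\epsilon},\qquad Q=(GR/\epsilon)^2 .$$

Two remarks on the model:

- There is no restriction on memory, precision, computation or the location of queries.
- Allowing directional derivatives strengthens the lower bounds. In particular, a machine that owns $d_j$ features, as in [1], can obtain its partial gradient with $d_j$ queries.

## 4 Main Results

Throughout, $C_0$ and all hidden constants are absolute. We begin with strongly convex functions.

**Theorem 2.** Let $d,\kappa\ge C_0$ and $0<\epsilon\le\lambda R^2/2$. The query complexity of $\mathcal S^{\lambda,L}$ is
$$\Theta\Big(d\sqrt\kappa\,\log\frac{\lambda R^2}{\epsilon}\Big)\ \text{ if }\kappa\le d^2,\qquad\quad\Theta\Big(d^2\log\frac{LR^2}{d^2\epsilon}\Big)\ \text{ if }\kappa\ge d^2 .$$
The upper bounds are attained using values only.

The next result drops strong convexity.

**Theorem 3.** Let $d,K\ge C_0$. The query complexity of $\mathcal S^{0,L}$ is
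$$\Theta\big(d^2\log(1+K/d)\big).$$
The upper bound is attained using values only.

Thus accelerated gradient descent with finite differences is optimal up to $K\approx d$, beyond the range $K\lesssim(d/\log d)^{1/3}$ of [2]. Theorem 2 also shows that its linear rate cannot be improved in the long run when $\kappa\le d^2$, even after an algorithm has seen enough values to estimate a Hessian.

Finally we turn to Lipschitz functions.

**Theorem 4.** Let $d,Q\ge C_0$. The query complexity of $\mathcal L^G$ is
$$\Theta\big(d^2\log(1+Q/d)\big).$$
Here the upper bound uses directional derivatives.

The lower bound applies in particular to algorithms that use values only. At $\epsilon=\Theta(GR/\sqrt d)$ it is $\Omega(d^2)$, which improves the $\Omega(d^2/\log d)$ of [5]. For $\epsilon\le GR/d$ it is $\Omega(d^2\log(GR/\epsilon))$, so Protasov's method is optimal within a factor $O(\log d)$ at all such accuracies.

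## 5 Proof of Main Results

All three lower bounds come from one construction. Fix a sufficiently large integer $\tau$ and a dimension $d\ge1000\tau$, and set
$$b=\lfloor d/10\rfloor,\qquad T=\tau\lceil\ln\tau\rceil,\qquad \mu=\frac1{100\tau},\qquad a_t=e^{-(t-1)/\tau}.$$
A *round* consists of $b$ consecutive queries. The notation $o(1)$ refers to $\tau\to\infty$, uniformly in $d$ and in the algorithm.

**Lemma 5.** For every algorithm that runs for $T$ rounds, there are a point $w^\circ$ with $\|w^\circ\|\le3\sqrt\tau$ and a convex, $2$-Lipschitz, $1700\tau$-smooth function $U\ge0$ with the following properties.

1. $U(w)=0$ whenever $\|w-w^\circ\|\le1/(25\tau)$.
2. When the algorithm is run on $F(w)=\frac\mu2\|w-w^\circ\|^2+U(w)$, every query point $q$ of round $s$ satisfies $U(q)\ge a_s^2/11$.

We prove the lemma in Sections 5.1 and 5.2, and iterate it in Section 5.3.

The function $F$ is a smoothed maximum with one link per round. Link $t$ slopes along a direction $v_t$ that is orthogonal to the queries of round $t$, so that round cannot detect it. The difficulty is that link $t$ must also stay below the answers given in earlier rounds.

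To make room, we raise the answers by a norm-like wall, and every query slightly lowers the future wall in its own direction. A potential argument shows that each new tangent plane of the wall comes close to only a few old answers. A small correction of $v_t$, made separately for each plane, then leaves those answers intact.

### 5.1 The Construction

Set
$$\sigma=\tau^{-1/10},\qquad\varrho=\tau^{-2/3},\qquad\delta=8\sqrt{(\ln d)/d},\qquad m=\lceil\ln d\rceil,\qquad\gamma_t=\mu a_t^2 .$$
Since $d\ge\tau$, both $\delta$ and $m\delta$ are at most $\tau^{-1/2+o(1)}$.

**A smooth maximum.** Let $\psi_0$ vanish near $-\infty$ and have derivative $\min\{1,(e^x-\tau^{-2})_+\}$. For $x\ge1$ we have $\psi_0(x)=x+k_0$ with $|k_0|\le1$. Let $\psi$ be the convolution of $\psi_0(\cdot-k_0)$ with a smooth symmetric probability density on $[-1,1]$. Then $\psi$ is smooth and convex, and
$$0\le\psi'\le1,\qquad\psi''\le\psi'+\tau^{-2}.\tag{2}$$
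Moreover $\psi(x)=0$ for $x\le-3\ln\tau$, and $\psi(x)=x$ for $x\ge3$.

Define $y\vee_tz=z+\gamma_t\psi((y-z)/\gamma_t)$. This operation is jointly convex, nondecreasing in each argument, and commutes with adding the same number to both arguments. It satisfies
$$\max\{y,z\}\le y\vee_tz\le\max\{y,z\}+3\gamma_t.\tag{3}$$
It equals $y$ if $y\ge z+3\gamma_t$, and it equals $z$ if $y\le z-3\gamma_t\ln\tau$.

**The wall.** We maintain a center $c_t\in\mathbb R^d$ and a positive definite matrix $A_t$ of order $d+1$, starting from $c_1=0$ and $A_1=I$. Put
$$x_t(w)=\big(\varrho a_t,\ \sigma A_t^{-1/2}\bar w\big)\in\mathbb R^{d+2},\qquad N_t(w)=\|x_t(w)\|,$$
$$\tilde\varphi_t(w)=\frac{a_t^2}{10}+a_tN_t(w)+\frac\mu2\|w-c_t\|^2 .$$
The matrices $A_t$ will increase, so $N_t(w)$ decreases with $t$.

**Frozen directions.** For $j\ge0$, *epoch* $j$ consists of rounds $j\tau+1,\dots,(j+1)\tau$. In this epoch $e^{-j-1}<a_t\le e^{-j}$. In round $t$ of epoch $j$, an index $s<t$ is *frozen* if it belongs to epoch $j$, or if it belongs to an epoch $i<j$ and
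$$\Big|\sum_{j\tau<r<t}a_r\langle v_s,v_r\rangle\Big|\ge\frac{e^{-i}2^{i-j}}{40}.\tag{4}$$
The construction aborts if more than $9\tau$ indices are frozen at once.

**Round $t$.** The links $\varphi_1,\dots,\varphi_{t-1}$ are already fixed. We proceed in four steps.

*Step 1: answer.* Answer the queries $(q_i,p_i)$, $i=1,\dots,b$, according to
$$\varphi_1\vee_1\big(\varphi_2\vee_2\cdots(\varphi_{t-1}\vee_{t-1}\tilde\varphi_t)\big).\tag{5}$$
For $t=1$ this is $\tilde\varphi_1$.

*Step 2: choose a direction.* Let $E_t\subseteq\mathbb R^d$ be the span of

- the vectors $q_i$ and $p_i$ of this round, and $c_t$;
- the vectors $v_s$ with $s$ frozen;
- the first $d$ coordinates of each eigenvector of $A_t$ with eigenvalue greater than $4$.

Let $P_t$ be the orthogonal projector onto $E_t^\perp$. Draw $v_t$ uniformly from the unit sphere of $E_t^\perp$.

*Step 3: update.* Set $c_{t+1}=c_t-a_tv_t$ and
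$$A_{t+1}=A_t+\frac{\sigma^2}{T}\sum_{i=1}^b\frac{\bar q_i\bar q_i^{\top}}{N_t(q_i)^2}+50\sigma\,\frac{\bar c_{t+1}\bar c_{t+1}^{\top}}{\bar c_{t+1}^{\top}A_t^{-1}\bar c_{t+1}}.\tag{6}$$

*Step 4: fix the link.* Say that a query point $q$ of a round $s<t$ *conflicts* with a unit vector $\nu\in\mathbb R^{d+2}$ if
$$N_s(q)\ge4\varrho a_s\qquad\text{and}\qquad\langle\nu,x_t(q)\rangle>(1-2\sigma)N_s(q).$$
Let $\nu_i=x_t(q_i)/N_t(q_i)$. Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}\{P_tq:q\text{ conflicts with }\nu_i\}$. Define
$$y_i=v_t-\Pi_iv_t,\qquad\omega_{ij}=\frac{(1-\|\nu_i-\nu_j\|/\sigma)_+^m}{\sum_{j'}(1-\|\nu_i-\nu_{j'}\|/\sigma)_+^m},\qquad h_i=\sum_j\omega_{ij}y_j .$$
All $y_i$ and $h_i$ lie in $E_t^\perp$, and $y_i$ is orthogonal to every point that conflicts with $\nu_i$.

Consider the affine functions
$$l_{t,i}(w)=a_t\langle\nu_i,x_t(w)\rangle+a_t\langle h_i,w\rangle,$$
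and write their gradients as $g_{t,i}=a_t(v_t+\xi_{t,i})$. Maximizing over probability vectors $\alpha\in\mathbb R^b$, set
$$H_t(w)=\max_\alpha\Big\{\sum_i\alpha_il_{t,i}(w)+\frac{\operatorname{Var}_\alpha(g_t)}{2\tau}\Big\},\qquad\varphi_t(w)=\frac{a_t^2}{10}+H_t(w)+\frac\mu2\|w-c_t\|^2 .$$

**The final function.** Let $w^\circ=c_{T+1}$ and $\varphi_{T+1}(w)=\frac\mu2\|w-w^\circ\|^2$. Define
$$M_{T+1}=\varphi_{T+1},\qquad M_t=\varphi_t\vee_tM_{t+1},\qquad F=M_1,\qquad U=F-\varphi_{T+1}.$$

### 5.2 Proof of Lemma 5

We first record what holds for every outcome of the random choices.

**Lemma 6.** As long as the construction has not aborted:

(a) $\dim E_t\le d/2$.

(b) $\|P_tw\|\le2N_t(w)/\sigma$ for every $w$.

(c) $N_t(c_t)\le a_t/10$.

(d) In round $t$, at most $16\sigma T$ earlier queries conflict with any given unit vector.

*Proof.* (a) By concavity of $\ln\det$ and (6),
$$\ln\det A_{t+1}-\ln\det A_t\le\operatorname{tr}\big(A_t^{-1}(A_{t+1}-A_t)\big)\le b/T+50\sigma .$$
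Hence $\ln\det A_t\le b+50\sigma T\le b+\tau$. All eigenvalues of $A_t$ are at least $1$, so at most $b+\tau$ of them exceed $4$. Therefore $\dim E_t\le2b+1+9\tau+b+\tau\le d/2$.

(b) For a unit vector $u\in E_t^\perp$, the vector $(u,0)$ is orthogonal to all eigenvectors of $A_t$ with eigenvalue above $4$. Thus
$$\langle u,w\rangle\le\|A_t^{1/2}(u,0)\|\,\|A_t^{-1/2}\bar w\|\le2N_t(w)/\sigma .$$

(c) We show by induction that $\sigma\|A_t^{-1/2}\bar c_t\|\le a_t/20$, which suffices because $\varrho=o(1)$. For $t=1$ the left side is $\sigma$. Given the claim for $t$, the triangle inequality and $A_t\succeq I$ yield
$$\sigma\|A_t^{-1/2}\bar c_{t+1}\|\le(1+20\sigma)a_t/20 .$$
By the Sherman–Morrison formula, the last term of (6) divides this norm by $\sqrt{1+50\sigma}$, and the other added terms can only reduce it. The claim follows because
$$\frac{1+20\sigma}{\sqrt{1+50\sigma}}=1-5\sigma+O(\sigma^2)\le e^{-1/\tau}.$$

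(d) Write $\nu=(\nu_0,\nu')$ and $z=A_t^{-1/2}\nu'$. Then
$$\nu_0^2+z^\top A_tz=1,\qquad\langle\nu,x_t(q)\rangle=\nu_0\varrho a_t+\sigma\langle z,\bar q\rangle .$$
A conflicting query $q$ of round $s$ has $\sigma\langle z,\bar q\rangle\ge(1-2\sigma-\frac14)N_s(q)\ge N_s(q)/2$. By (6), it contributes at least $1/(4T)$ to $z^\top(A_{s+1}-A_s)z$.

Now let $q$ be a conflicting query from the earliest possible round $s$. By Cauchy–Schwarz and $a_t\le a_s$,
$$(1-2\sigma)N_s(q)<\langle\nu,x_t(q)\rangle\le\sqrt{\nu_0^2+z^\top A_sz}\;N_s(q).$$
Hence $z^\top(A_t-A_s)z\le4\sigma$, and there are at most $16\sigma T$ conflicts. ∎

Next we fix the random choices.

**Lemma 7.** There is an outcome in which the construction does not abort and the following hold for every round $t$ and every $i\le b$.

(a) $\|\Pi_iv_t\|\le4\delta\sqrt{\sigma T}$.

(b) For each query point $q$ of a round $s<t$, both $|\langle v_t,q\rangle|$ and $|\langle y_i,q\rangle|$ are at most $2\delta N_s(q)/\sigma$.

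(c) $\big|\sum_{r>t}a_r\langle\xi_{t,i},v_r\rangle\big|\le\delta\sqrt\tau\,a_t\|\xi_{t,i}\|$.

(d) $\big|\sum_{r>t}a_r\langle v_t,v_r\rangle\big|\le a_t/10$.

(e) $\|w^\circ-c_t\|\le3\sqrt\tau\,a_t$.

*Proof.* The queries of round $t$, and therefore $P_t$ and $\Pi_i$, are determined before $v_t$ is drawn. We require (c), and we require $|\langle v_t,z\rangle|\le\delta\|z\|$ for each of the following vectors $z$:

- the members of an orthonormal basis of the range of each $\Pi_i$;
- $P_tq$ and $(P_t-\Pi_i)q$ for all earlier query points $q$;
- $v_s$ for all $s<t$.

These are at most $d^6$ requirements. By (1) and $\sum_{r>t}a_r^2\le\tau a_t^2$, each fails with probability at most $2d^{-16}$. Together with Lemma 6(b,d), they imply (a) and (b).

We next bound the probability of aborting. Condition on reaching epoch $j$, and let $s$ belong to an epoch $i<j$. The sum in (4) is a martingale with variance at most $2\tau e^{-2j}/d$. Once $s$ is frozen, the sum stays constant for the rest of the epoch. By Chebyshev's inequality, $s$ becomes frozen in epoch $j$ with probability at most $3200(\tau/d)(4/e^2)^{j-i}$.

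Summing over $s$ and using $d\ge1000\tau$, the expected number of such indices is at most $4\tau$. With probability at least $1/2$ there are at most $8\tau$ of them, and then the epoch does not abort. So all epochs finish with probability at least $2^{-\lceil\ln\tau\rceil}\ge1/(2\tau)>2d^{-10}$. Some outcome therefore finishes and meets all the requirements.

For (d), let $t$ belong to epoch $i$. Later directions of that epoch are orthogonal to $v_t$. An epoch $j>i$ contributes at most the threshold in (4) plus one step, which has size at most $\delta e^{-j}$. The total is at most $e^{-i}(1/40+\delta)\le a_t/10$.

For (e), recall that $w^\circ-c_t=-\sum_{r\ge t}a_rv_r$. The directions within each epoch are orthonormal, so this vector has norm at most $\sqrt\tau\,(a_t+\sum_{j>i}e^{-j})\le3\sqrt\tau\,a_t$. ∎

Fix such an outcome. The next lemma says that a link agrees with the wall in its own round, stays low at earlier queries, and is negative at $w^\circ$.

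**Lemma 8.** Each $H_t$ is convex, $\tau$-smooth and $(1+o(1))a_t$-Lipschitz. Moreover:

(a) $H_t$ and $a_tN_t$ give the same answer to every query of round $t$.

(b) $H_t(q)\le a_tN_s(q)+o(1)\,a_s^2/\tau$ for each query point $q$ of a round $s<t$.

(c) $H_t(w^\circ)\le-(0.8-o(1))\,a_t^2$.

*Proof.* For any $\nu$, the gradient of $w\mapsto\langle\nu,x_t(w)\rangle$ has norm at most $\sigma\|\nu\|$. Lemma 7(a) therefore gives
$$\|\xi_{t,i}\|\le\sigma+4\delta\sqrt{\sigma T}\le\tau^{-1/30}.\tag{7}$$
By the minimax theorem, $H_t$ is the Moreau envelope of $\max_i\{l_{t,i}+\|g_{t,i}\|^2/(2\tau)\}$. This proves the first sentence of the lemma. By (7) we also have
$$H_t\le\max_il_{t,i}+o(1)\,a_t^2/\tau.\tag{8}$$

(a) We first show that $g_{t,i}$ varies slowly with $\nu_i$. Fix $i,i'$ and put $\Delta=\|\nu_i-\nu_{i'}\|/\sigma$. Let $u_j=(1-\|\nu_i-\nu_j\|/\sigma)_+$ and $S=\sum_ju_j^m\ge1$. Define $u'_j$ and $S'$ likewise for $i'$, and assume $S\ge S'$.

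We have $|u_j-u'_j|\le\Delta$. By Hölder's inequality, both $\sum_ju_j^{m-1}$ and $\sum_j(u'_j)^{m-1}$ are at most $b^{1/m}S\le eS$. Consequently
$$\sum_j|\omega_{ij}-\omega_{i'j}|\le\frac2S\sum_j\big|u_j^m-(u'_j)^m\big|\le4em\Delta .$$
Since $h_i=v_t-\sum_j\omega_{ij}\Pi_jv_t$, Lemma 7(a) yields
$$\|h_i-h_{i'}\|\le16em\delta\sqrt{\sigma T}\,\Delta\le\tau^{1/20+o(1)}\|\nu_i-\nu_{i'}\|.$$
Hence $\|g_{t,i}-g_{t,i'}\|\le a_t\tau^{1/6}\|\nu_i-\nu_{i'}\|$. As $\tau^{1/3}=\tau\varrho$, it follows that
$$\operatorname{Var}_\alpha(g_t)\le\tau\varrho\,a_t^2\operatorname{Var}_\alpha(\nu).\tag{9}$$

Now let $w\in E_t$. Then $\langle h_i,w\rangle=0$ for all $i$, and $N_t(w)\ge\varrho a_t$. Therefore
$$\sum_i\alpha_il_{t,i}(w)\le a_tN_t(w)\sqrt{1-\operatorname{Var}_\alpha(\nu)}\le a_tN_t(w)-\tfrac12\varrho a_t^2\operatorname{Var}_\alpha(\nu).$$
With (9), this shows that $H_t\le a_tN_t$ on $E_t$. Equality holds at $q_i$, as we see by putting all the weight of $\alpha$ on $i$. Both functions are differentiable and the line $q_i+\mathbb Rp_i$ lies in $E_t$, so their derivatives along $p_i$ agree at $q_i$.

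(b) By (8), it suffices to show
$$\langle\nu_i,x_t(q)\rangle+\langle h_i,q\rangle\le N_s(q)+o(1)\,a_s/\tau .$$
The first term is at most $N_t(q)\le N_s(q)$. The second is at most $2\delta N_s(q)/\sigma$ by Lemma 7(b). There are three cases.

- If $N_s(q)<4\varrho a_s$, the second term is at most $8\delta\varrho a_s/\sigma\le\tau^{-16/15+o(1)}a_s$.
- If $\langle\nu_i,x_t(q)\rangle\le(1-\sigma)N_s(q)$, the claim follows from $2\delta/\sigma\le\sigma$.
- Otherwise, $q$ conflicts with every $\nu_j$ such that $\|\nu_j-\nu_i\|<\sigma$. Then $\langle y_j,q\rangle=0$ whenever $\omega_{ij}>0$, so the second term vanishes.

(c) Since $c_t\in E_t$, Lemma 6(c) gives $l_{t,i}(c_t)\le a_t^2/10$. By Lemma 7(c,d) and (7),
$$l_{t,i}(w^\circ)-l_{t,i}(c_t)=-a_t\sum_{r\ge t}a_r\langle v_t+\xi_{t,i},v_r\rangle\le a_t^2\big(-0.9+\tau^{-1/30}(1+\delta\sqrt\tau)\big).$$
The last term in the parentheses is $o(1)$. Now apply (8). ∎

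We can now verify the claims of Lemma 5. The bound on $\|w^\circ\|$ is Lemma 7(e) with $t=1$.

**Regularity.** Put $u_t=\varphi_t-\varphi_{T+1}$ and $U_t=M_t-\varphi_{T+1}$. Then $U_{T+1}=0$, $U_t=u_t\vee_tU_{t+1}$ and $U=U_1$.

The function $u_t$ is $H_t$ plus an affine function with gradient $\mu(w^\circ-c_t)$. It is therefore convex, $\tau$-smooth and $2a_t$-Lipschitz. By backward induction, $U_t$ is nonnegative, convex and $2a_t$-Lipschitz. Along any unit-speed line, (2) gives almost everywhere
$$U_t''=\psi'u_t''+(1-\psi')U_{t+1}''+\frac{\psi''}{\gamma_t}(u_t'-U_{t+1}')^2\le1601\tau\,\psi'+(1-\psi')U_{t+1}''+\frac{1600}\tau,$$
where $\psi'$ and $\psi''$ are evaluated at $(u_t-U_{t+1})/\gamma_t$. Hence $U''\le1601\tau+1600T/\tau\le1700\tau$.

**The flat ball.** Lemmas 7(e) and 8(c) give
$$u_t(w^\circ)\le(0.1-0.8+0.045+o(1))\,a_t^2\le-a_t^2/2 .$$
We have $a_t\ge1/(e\tau)$ for $t\le T$. So within distance $1/(25\tau)$ of $w^\circ$, every $u_t$ is at most $-a_t^2/4\le-3\gamma_t\ln\tau$. By backward induction, $U_t=0$ there. This is property 1.

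**One link per round.** Let $q$ be a query point of round $s$. For $s<t\le T+1$, put $D=\frac1\tau\sum_{r=s}^{t-1}a_r^2$. Then $D\ge a_s^2/\tau$ and $a_s^2-a_t^2=(2-o(1))D$.

We have $v_r\perp c_r$ and $\mu a_r\le a_r-a_{r+1}$. Also $\langle v_s,q\rangle=0$, and $\langle v_r,q\rangle\le N_s(q)$ for $r>s$ by Lemma 7(b). Therefore
$$\frac\mu2\|q-c_t\|^2-\frac\mu2\|q-c_s\|^2=\sum_{r=s}^{t-1}\Big(\mu a_r\langle v_r,q\rangle+\frac{\mu a_r^2}2\Big)\le(a_s-a_t)N_s(q)+\frac D{200}.$$
For $t\le T$, combining this with Lemma 8(a,b) gives
$$\varphi_s(q)-\varphi_t(q)\ge\frac{a_s^2-a_t^2}{10}-\frac D{200}-o(D)>\frac D{10}.$$
For $t=T+1$ it gives
$$\varphi_s(q)-\varphi_{T+1}(q)\ge\frac{a_s^2}{10}-\frac D{200}\ge\frac{a_s^2}{11}>\frac D{10}.\tag{10}$$

On the other hand, $3\sum_{r=s}^t\gamma_r\le6D/100$. Applying (3) repeatedly, we obtain
$$M_{s+1}(q)+3\gamma_s\le\max_{t>s}\Big\{\varphi_t(q)+3\sum_{r=s}^t\gamma_r\Big\}<\varphi_s(q).$$
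So $M_s=\varphi_s$ in a neighborhood of $q$, and the later links have no effect there.

By Lemma 8(a) and the chain rule, $F$ gives exactly the answers that were given using (5). The algorithm is deterministic, so it makes the same queries when run on $F$. Finally, (3) and (10) give $U(q)\ge u_s(q)\ge a_s^2/11$. This is property 2. ∎

### 5.3 Chains of Arbitrary Length

Near $w^\circ$ the function $F$ is an exact quadratic, and no query has landed there. We can therefore insert a smaller copy of the construction.

**Corollary 9.** For every algorithm that makes $n$ queries, there is a $\frac1{200\tau}$-strongly convex and $2000\tau$-smooth function $f$ such that
$$f(\hat w)-\min f\ge\frac1{11}\exp\Big(-\frac{100n}{d\tau}\Big).$$
The ball $\|w\|\le4\sqrt\tau$ contains the minimizer, and $f$ is $4$-Lipschitz on it.

*Proof.* Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|w\|\le\tau^2$ and $0$ for $\|w\|\ge2\tau^2$. We can choose it with $\|\nabla\chi\|=O(\tau^{-2})$ and $\|\nabla^2\chi\|_{\rm op}=O(\tau^{-4})$.

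For $F$ as in Lemma 5, let $g=F-\frac\mu2\|\cdot\|^2$. This function is convex, $3$-Lipschitz and $1700\tau$-smooth, and $|g|=O(\tau^2)$ on the support of $\chi$. Along unit-speed lines, $(\chi g)''=\chi g''+O(\tau^{-2})$. Hence
$$\tilde F=\frac\mu2\|\cdot\|^2+\chi g$$
is $\frac\mu2$-strongly convex and $2000\tau$-smooth.

Let $\theta=\tau^{-4}$, $f_0=\frac\mu2\|\cdot\|^2$ and $z_0=0$. We construct $f_j$ and $z_j$ inductively. With $B_j$ the open ball of radius $3\tau^2\theta^j$ around $z_j$, we maintain three invariants:

- $f_j$ is $\frac\mu2$-strongly convex and $2000\tau$-smooth;
- $f_j(w)=\frac\mu2\|w-z_j\|^2$ on $B_j$;
- the queries of the first $jT$ rounds on $f_j$ avoid $B_j$.

Given $f_j$, consider functions of the form
$$f_{j+1}(w)=f_j(w)+\theta^{2j}(\chi g)(q),\qquad q=(w-z_j)/\theta^j .$$
The added term has compact support in $B_j$, so the first $jT$ rounds are unchanged. A query to $f_{j+1}$ at $w$ can be answered with one query to $F$ at $q$. The next $T$ rounds therefore define an algorithm for $F$. Choose $F$ and $w^\circ$ for it by Lemma 5, and set $z_{j+1}=z_j+\theta^jw^\circ$.

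On $B_j$ we have $f_{j+1}(w)=\theta^{2j}\tilde F(q)$, and outside the support of the added term $f_{j+1}=f_j$. This gives the first invariant. The other two follow from Lemma 5, because $3\tau^2\theta\le1/(25\tau)$ and $B_{j+1}\subset B_j$.

Treat the output as query $n+1$ and pad with arbitrary queries. Let $f=f_J$ for some $J$ with $JTb>n$. Then $\min f=0$, attained at $z_J$, and $\|z_J\|\le4\sqrt\tau$.

For the Lipschitz bound, let $\|w\|\le4\sqrt\tau$. Then $\|\nabla f_1(w)\|\le3+o(1)$. Each $\chi g$ is $O(1)$-Lipschitz, so the later terms add $O(\theta)$ in total.

Suppose the output falls in round $jT+s$, where $1\le s\le T$. Then $f(\hat w)=f_{j+1}(\hat w)$. If the rescaled point has $\|q\|\le\tau^2$, Lemma 5 gives $f(\hat w)\ge\theta^{2j}a_s^2/11$. Otherwise, strong convexity gives
$$f(\hat w)\ge\frac\mu4\theta^{2j}(\tau^2-3\sqrt\tau)^2\ge\theta^{2j}.$$
Since $\theta^2\ge e^{-8T/\tau}$ and $jT+s-1=\lfloor n/b\rfloor$, both cases yield
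$$f(\hat w)\ge\tfrac1{11}e^{-8n/(b\tau)}\ge\tfrac1{11}e^{-100n/(d\tau)}.\qquad∎$$

### 5.4 Lower Bounds in Theorems 2–4

We apply Corollary 9 to rescaled functions $w\mapsto\beta f(4\sqrt\tau\,w/R)$, whose minimizers have norm at most $R$. A sufficiently large $C_0$ ensures that the values of $\tau$ below are admissible.

For Theorems 2 and 3, set
$$k=\min\{\sqrt\kappa,K,d\},\qquad\tau=\lfloor k/2000\rfloor,\qquad\beta=\frac{LR^2}{32000\tau^2},$$
with $\kappa=\infty$ when $\lambda=0$. The rescaled function is $L$-smooth, and its strong convexity parameter is $L/(4\cdot10^5\tau^2)\ge\lambda$. Error at most $\epsilon$ requires
$$n\ge\frac{d\tau}{100}\ln\frac{\beta}{11\epsilon}\ge\frac{d\tau}{50}\ln\frac K{600\tau}=\Omega\Big(dk\log\Big(1+\frac Kk\Big)\Big).$$
In Theorem 2 we have $K\ge\sqrt{2\kappa}$, so $k=\min\{\sqrt\kappa,d\}$, which gives both stated bounds. In Theorem 3 we have $k=\min\{K,d\}$, and the bound is $\Omega(d^2\log(1+K/d))$.

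For Theorem 4, set $k=\min\{Q,d\}$, $\tau=\lfloor k/10^5\rfloor$ and $\beta=GR/(16\sqrt\tau)$. The rescaled function belongs to $\mathcal L^G$, and error at most $\epsilon$ requires
$$n\ge\frac{d\tau}{200}\ln\frac Q{176^2\tau}=\Omega\big(d^2\log(1+Q/d)\big).\qquad∎$$

### 5.5 Upper Bounds in Theorems 2–4

The upper bounds follow from first-order methods. We include the argument for completeness and claim no novelty for the first-order rates (compare [7, 8, 17]).

A gradient costs $d$ directional derivatives. For an $L$-smooth function, $d+1$ values give the gradient to any prescribed accuracy. The procedures below have a bounded number of steps and tolerate sufficiently small gradient errors at the cost of constant factors, so we describe them with exact gradients.

**Acceleration.** Accelerated gradient descent needs $O(K)$ gradients, which proves Theorem 3 for $K\le d$. Under strong convexity, restarting it every $O(\sqrt\kappa)$ steps halves the distance to $w^*$. This proves Theorem 2 for $\kappa\le d^2$. The case $\kappa\ge d^2$ follows from Theorem 3.

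**Cuts with a margin.** Let $0<r\le R$. A *cut* at $z$ is a unit vector $u$ with $\langle u,w^*-z\rangle\le-r$. Let $\mathcal N_s$ be the measure $\mathcal N(0,s^2I)$, and take $s^2=r^2/4+R^2/d$. Choose each point $z_i$ as the mean of $\mathcal N_s$ restricted to
$$\{w:\langle u_j,w-z_j\rangle\le0\text{ for all }j<i\}.$$
After $N$ cuts this set has measure at most $(1-1/e)^N$. It contains $w^*+W$, where $W=\{y:|\langle u_j,y\rangle|\le r\text{ for all }j\}$. By symmetry of $W$, comparison of densities, and the slab inequality,
$$\mathcal N_s(w^*+W)\ge e^{-R^2/(2s^2)}\Big(\frac r{2s}\Big)^d\mathcal N_{r/2}(W)\ge e^{-R^2/(2s^2)}\Big(\frac r{2s}\Big)^d\,0.95^N .$$
Hence
$$N=O\big(d\log(1+R^2/(dr^2))\big).\tag{11}$$

If $\|z\|\ge R+r$, then $z/\|z\|$ is a cut. It remains to produce a cut at any other $z$, assuming that no evaluated point is $\epsilon$-optimal. Running past the bound (11) and returning the best evaluated point then solves the problem.

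**Lipschitz functions.** Take $r=\epsilon/(2G)$, and let $y$ be the projection of $z$ onto the ball of radius $R$. Then $\langle\nabla f(y),w^*-z\rangle\le-\epsilon+Gr=-\epsilon/2$, so the normalized gradient is a cut. This proves Theorem 4. With $G=2LR$, it also proves Theorem 3 for $K\ge d^2$.

**Smooth functions with $d<K<d^2$.** First take $O(d)$ accelerated steps to reach a point $x$ with error at most $LR^2/d^2$. Put $\Gamma=LR/d^{3/2}$ and $r=\epsilon/(2\Gamma)$. All points below stay within $3R$ of $w^*$, since a gradient step of size $1/L$ does not increase the distance to $w^*$.

Given $z$, use ternary search with $O(\log d)$ values to minimize $f$ on the segment $[x,z]$ to accuracy $\epsilon^2/(512LR^2)$. Let $y$ be the result, chosen with $f(y)\le f(x)$. Smoothness then forces $\langle\nabla f(y),z-y\rangle\ge-\epsilon/2$. There are two cases.

- If $\|\nabla f(y)\|>\Gamma$, replace $x$ by $y-\nabla f(y)/L$ and search again. This lowers $f(x)$ by at least $LR^2/(2d^3)$, so it happens at most $2d$ times in total.
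- Otherwise $\langle\nabla f(y),w^*-z\rangle\le-\epsilon/2$, and the normalized gradient is a cut.

Since $R^2/(dr^2)=4(K/d)^4$, the bound (11) gives $O(d\log(1+K/d))$ gradients and line searches. This completes the proof of Theorem 3. ∎

## 6 Conclusion

We have determined, up to absolute constants, how many function values a deterministic algorithm needs for smooth convex and smooth strongly convex minimization. This closes the high-accuracy gap of [2] and removes its bounded-query assumption. We have not tried to optimize the constants, which are large.

Two questions are not settled here. Our hard function depends on the algorithm's queries, so the proof does not cover randomized algorithms. For nonsmooth functions and values only, a factor of $\log d$ remains at high accuracy between our lower bound and Protasov's method.
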